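# A Short Proof of the Ball-Packing Theorem for Hard Negative Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Why do worst-case negative samples make a contrastive embedding collapse each class to a point and spread these points over the sphere? Robinson, Chuang, Sra and Jegelka (2021) proved that they do by modifying an embedding one class at a time. We give a shorter proof that never modifies the embedding: draw one point from every class, view their images as a candidate packing, and take expectations. The proof covers every dimension, temperature and class prior, and needs no topology on the input space. The same average gives a downstream classification bound. We also show that the classification bound printed in the original paper is false in general, and prove that it holds, with zero error, under two additional conditions.

## 1 Introduction

Contrastive learning pulls an anchor towards a positive sample and pushes it away from negative samples. Robinson et al. (2021) proposed favoring *hard* negatives, which belong to another class but are embedded near the anchor. Their main theorem (Theorem 4 there) concerns the extreme case in which an adversary chooses the negatives. It says that an optimal embedding exists, that every optimal embedding is almost surely constant on each class, and that the class vectors solve a ball-packing problem.

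The original proof starts from a minimizer of the repulsive part of the loss. It selects the point of one class that lies farthest from the other classes, appealing to compactness and connectedness of the input space. It collapses the class onto this point and estimates the effect separately for anchors inside and outside the class. It then repeats the construction for each class.

One observation replaces this construction. Choose any one point from each class. The hardest negative for a chosen point is at least as close to it as the other chosen points are. So the weighted sum of squared hardest-negative distances is at most the value of a feasible packing. Averaging over the choice gives a sharp lower bound on the loss.

**Contributions.**

1. We prove the ball-packing theorem in full, including existence of a minimizer, without extremal points or induction. The whole proof is Appendix A.1, and it uses only the definitions in Section 2.
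2. We derive a nearest neighbor guarantee for approximate minimizers from the same inequality.
3. We give counterexamples to the generalization bound of Robinson et al. (2021, Theorem 5) as printed. We prove it when there are at most $d+1$ classes in dimension $d$ and the quantity squared in its denominator is positive.

The first item does not depend on the other two.

### 1.1 Related Work

**Class Collapse in Contrastive Learning.** The theorem we reprove is due to Robinson et al. (2021). So is our first step, which rewrites the loss in terms of distances and follows the alignment and uniformity decomposition of Wang & Isola (2020). The idea of using a *random* class representative comes from Awasthi et al. (2022, Section 3.1), the closest antecedent of our argument. They treat negatives drawn from the data marginal. They collapse one class onto a random member, compare losses in two cases using convexity and a substitution property, and iterate. Our addition is that for worst-case negatives all representatives can be drawn at once. The comparison then becomes a pointwise inequality against the packing objective itself.

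**Geometry of Optimal Representations.** R. Jiang et al. (2023) apply Jensen's inequality to class means to show that a regular simplex is optimal for a family of losses that includes supervised hard negative losses. Nguyen et al. (2026) use class means to study imbalanced classes. Both characterizations require the dimension to be at least the number of classes minus one, so they do not yield the theorem considered here. For cross-entropy training with more classes than this, J. Jiang et al. (2023) arrive at a different packing problem.

## 2 Contrastive Learning Setup

We use the latent class model of Robinson et al. (2021). Let $(\mathcal X,p)$ be a probability space and let $h:\mathcal X\to\mathcal C$ be a measurable labeling. There are finitely many classes, $k=|\mathcal C|\ge2$, and class $c$ has probability $\rho(c)>0$. We write $y\nsim x$ when $h(y)\ne h(x)$. A positive pair $(x,x^+)$ consists of two independent draws from $p(\cdot\mid c)$, where $c\sim\rho$.

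An embedding is a measurable map $f:\mathcal X\to\mathbb S^{d-1}/t$ into the sphere of radius $r=1/t$. Let $\Pi$ be the set of probability kernels $q(\cdot\,;x)$ concentrated on $\{y:y\nsim x\}$. The worst-case objective is

$$
\mathcal L^*_\infty(f)=\sup_{q\in\Pi}\ \mathbb E_{x,x^+}\left[-\log\frac{e^{f(x)^\top f(x^+)}}{\mathbb E_{y\sim q(\cdot\,;x)}\,e^{f(x)^\top f(y)}}\right].
$$

A *configuration* is a tuple $v=(v_c)_{c\in\mathcal C}$ of points on the sphere. The ball-packing problem is

$$
P^*=\max_v P(v),\qquad P(v)=\sum_{c\in\mathcal C}\rho(c)\min_{c'\ne c}\|v_c-v_{c'}\|^2. \tag{1}
$$

The maximum exists because $P$ is continuous on a compact set. We write $\operatorname{sep}(v)=\min_{c\ne c'}\|v_c-v_{c'}\|$.

## 3 Analysis of Worst-Case Negative Sampling

### 3.1 Optimal Embeddings on the Hypersphere

We begin with the main result, stated together with the optimal value.

**Theorem 1** (Robinson et al., 2021, Theorem 4). *The infimum of $\mathcal L^*_\infty$ over all embeddings is $-P^*/2$. It is attained by $f(x)=v_{h(x)}$ for every solution $v$ of (1). Conversely, every minimizer $f^*$ satisfies $f^*(x)=f^*(x^+)=v_{h(x)}$ almost surely, for some solution $v$ of (1).*

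*Proof.* See Appendix A.1. ∎

**Interpretation:** The loss is an attractive term minus a repulsive term. Every embedding contains configurations, obtained by keeping one point of each class, and discarding the other points can only move negatives farther away. Hence no embedding achieves more repulsion than the best configuration. Mapping each class to its vector in that configuration optimizes both terms at once.

### 3.2 Nearly Optimal Embeddings and Downstream Classification

What survives if $f$ is only close to optimal? Call $\mathcal L^*_\infty(f)+P^*/2$ the *excess risk* of $f$. For a configuration $v$, let $\hat h_v(x)\in\arg\min_c\|f(x)-v_c\|$ be the nearest neighbor classifier, with ties resolved by any rule that depends only on $f(x)$. Define

$$
\xi_\varepsilon=\min\{\operatorname{sep}(v):P(v)\ge P^*-2\varepsilon\}.
$$

**Theorem 2.** *If $f$ has excess risk at most $\varepsilon$, then some configuration $v$ satisfies*

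$$
\mathbb E\|f(x)-v_{h(x)}\|^2+\big(P^*-P(v)\big)\le2\varepsilon .
$$

*If $\xi_\varepsilon>0$, then also $\mathbb P\big(\hat h_v(x)\ne h(x)\big)\le8\varepsilon/\xi_\varepsilon^2$.*

*Proof.* See Appendix A.2. ∎

By compactness, $\xi_\varepsilon\to\xi_0$ as $\varepsilon\to0$. The error is therefore $O(\varepsilon)$ whenever *every* solution of (1) consists of distinct points. This condition is necessary, since otherwise Theorem 1 supplies an exact minimizer that merges two classes.

Robinson et al. (2021, Theorem 5) state a bound in terms of *one* solution $v^*$ of (1), with $\xi=\operatorname{sep}(v^*)>0$. For uniform $\rho$ and excess risk at most $\varepsilon\le1$, they assert that some $v$ satisfies

$$
\mathbb P\big(\hat h_v(x)\ne h(x)\big)\le\frac{8\varepsilon}{B^2},\qquad B=\xi^2-2k(1+1/t)\sqrt\varepsilon. \tag{2}
$$

Section 4.2 shows that this can fail. When a regular simplex fits on the sphere and $B>0$, a stronger conclusion holds.

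**Theorem 3.** *Let $\rho$ be uniform, let $k\le d+1$, and let $f$ have excess risk at most $\varepsilon\le1$. If $B>0$, then some configuration $v$ satisfies $\hat h_v(x)=h(x)$ for every $x$.*

*Proof.* See Appendix A.3. ∎

## 4 A Closer Look at the Statements

### 4.1 Do Null Sets Matter?

The family $\Pi$ contains point masses, so the adversary can exploit a single misplaced input of probability zero. This is why the attainment claim in Theorem 1 uses $f(x)=v_{h(x)}$ at every $x$.

One may instead require $q(\cdot\,;x)\ll p$. This gives the essential supremum that Robinson et al. use in their Appendix A.1. Theorem 1 holds under this convention too, by the same proof (see the remark in Appendix A.1). The loss then ignores null sets, so $f$ is a minimizer if and only if $f(x)=v_{h(x)}$ almost surely for some solution $v$ of (1).

### 4.2 Can the Extra Conditions in Theorem 3 Be Dropped?

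Neither can be dropped, even if one asks only for (2). In both examples below, $\rho$ is uniform.

**The sign of $B$.** Take $k=2$, $t=2$ and a constant embedding. Then $P^*=\xi=1$ and the excess risk is $\varepsilon=1/2$. The right side of (2) is $4/(3\sqrt2-1)^2<0.39$, but every classifier based on $f(x)$ has error $1/2$.

**The number of classes.** Take $k=6$, $d=2$ and any $t$. We need one geometric fact.

**Lemma 4.** *Any six points on the unit circle satisfy $\sum_i\min_{j\ne i}\|v_i-v_j\|^2\le6$.*

*Proof.* See Appendix B. ∎

The regular hexagon therefore solves (1), with $P^*=r^2$ and $\xi=r$. Now take an inscribed equilateral triangle. Place four classes at one vertex and one class at each of the other two. This configuration has value $(3r^2+3r^2)/6=r^2$, so it also solves (1).

By Theorem 1, the corresponding embedding has excess risk $0$. It merges four classes, so every classifier based on it has error at least $1/2$. Yet with the hexagon as $v^*$ we have $B>0$, and (2) asserts error $0$. The faulty step in the original argument bounds $\mathbb E|X-X^*|$ using only a bound on $|\mathbb EX-\mathbb EX^*|$, in the notation of its Appendix A.3. The ball-packing theorem is unaffected.

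## 5 Conclusion

The ball-packing theorem follows from comparing an embedding with a random configuration drawn from its own image. This comparison gives the optimal value, the existence and form of the minimizers, and a stability estimate. Downstream accuracy additionally depends on the packing problem, whose solutions can merge classes when the dimension is small.

## A Analysis of Worst-Case Negative Sampling

### A.1 Optimal Embeddings on the Hypersphere

**Theorem 1** (restated). *The minimum of $\mathcal L^*_\infty$ is $-P^*/2$. Every solution $v$ of (1) gives a minimizer $x\mapsto v_{h(x)}$, and every minimizer agrees almost surely with one of these.*

*Proof.* For an embedding $f$, put

$$
A(f)=\mathbb E\|f(x)-f(x^+)\|^2,\qquad m(x)=\inf_{y\nsim x}\|f(x)-f(y)\|^2 .
$$

On the sphere, $u^\top w=r^2-\|u-w\|^2/2$. Hence $\log\mathbb E_{y\sim q}e^{f(x)^\top f(y)}\le r^2-m(x)/2$, and point masses come arbitrarily close to equality. Therefore

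$$
2\mathcal L^*_\infty(f)=A(f)-\mathbb E\,m(x). \tag{3}
$$

Draw $x_c\sim p(\cdot\mid c)$ independently for all $c$, and let $V=(f(x_c))_{c\in\mathcal C}$. Each $x_{c'}$ with $c'\ne c$ is a candidate in the infimum defining $m(x_c)$, so $m(x_c)\le\min_{c'\ne c}\|V_c-V_{c'}\|^2$. Thus

$$
\mathbb E\,m(x)=\mathbb E\sum_c\rho(c)\,m(x_c)\ \le\ \mathbb E\,P(V)\ \le\ P^*. \tag{4}
$$

By (3) and (4), $2\mathcal L^*_\infty(f)\ge A(f)-P^*\ge-P^*$. The embedding $x\mapsto v_{h(x)}$ has $A=0$ and $\mathbb E\,m(x)=P(v)$, so it attains this bound whenever $v$ solves (1).

Any minimizer $f^*$ must therefore have $A(f^*)=0$ and $\mathbb E\,m(x)=P^*$. Since $x$ and $x^+$ are independent given their class, the first equality makes $f^*$ almost surely equal to a constant $v_c$ on each class $c$. Then $V=v$ almost surely, and (4) reads $P^*\le P(v)\le P^*$. So $v$ solves (1). ∎

**Remark (measurability and null sets).** On class $c$, the function $m$ is the squared distance from $f(x)$ to the fixed set $f(\{h\ne c\})$, so it is measurable. To choose the point masses measurably, fix a sequence $(y_n)$ outside class $c$ whose images are dense in that set. Given $\eta>0$, take the first $y_n$ with $\|f(x)-f(y_n)\|^2<m(x)+\eta$.

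Under the convention $q\ll p$, replace that set by the support of the law of $f(y)$ given $h(y)\ne c$. For (3), use $p$ conditioned on $\{y\nsim x:\|f(x)-f(y)\|^2<m(x)+\eta\}$ in place of a point mass. For (4), note that each $V_{c'}$ with $c'\ne c$ lies in this support almost surely.

### A.2 Downstream Generalization

*Proof of Theorem 2.* Let $D(v)=\mathbb E_x\|f(x)-v_{h(x)}\|^2$, and draw $V$ as above, independently of $x$. The pair $(x,x_{h(x)})$ is distributed as a positive pair, so $\mathbb E\,D(V)=A(f)$. By (3) and (4),

$$
\mathbb E\big[D(V)+P^*-P(V)\big]\le2\mathcal L^*_\infty(f)+P^*\le2\varepsilon .
$$

Some outcome $v$ of $V$ does at least as well as the average, which proves the first claim.

In particular, $D(v)\le2\varepsilon$ and $\operatorname{sep}(v)\ge\xi_\varepsilon$. By the triangle inequality, a misclassified $x$ has $\|f(x)-v_{h(x)}\|\ge\xi_\varepsilon/2$. Markov's inequality bounds the probability of this event by $8\varepsilon/\xi_\varepsilon^2$. ∎

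### A.3 Exact Classification with at Most $d+1$ Classes

*Proof of Theorem 3.* We first turn $B>0$ into a bound on $\varepsilon$. Every configuration satisfies $\sum_{i\ne j}\|v_i-v_j\|^2=2k^2r^2-2\|\sum_iv_i\|^2$, so $\xi^2\le2kr^2/(k-1)$. Since $B>0$ and $\varepsilon\le\sqrt\varepsilon$, we obtain

$$
r^2>(k-1)(\varepsilon+r\sqrt\varepsilon).
$$

This implies $r>(k-1)\sqrt\varepsilon$, and substituting back gives $r^2>k(k-1)\varepsilon$. When $k=2$ we then have $r>1.4\sqrt\varepsilon$, and substituting once more gives $r^2>2.4\,\varepsilon$.

Next we choose the configuration. A regular simplex shows that $P^*\ge2kr^2/(k-1)$, and (3) gives $\mathbb E\,m(x)\ge P^*-2\varepsilon$. In each class $i$, pick a point $x_i$ at which $m$ is at least its class average. Set

$$
v_i=f(x_i),\qquad M_i=r^2-\tfrac12m(x_i)=\sup_{y\nsim x_i}v_i^\top f(y).
$$

Then

$$
T:=\sum_iM_i\le k\varepsilon-\frac{kr^2}{k-1}. \tag{5}
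$$

Suppose that $u=f(x)$, with $h(x)=c$, satisfies $u^\top v_c\le u^\top v_b$ for some $b\ne c$. Put $s=\sum_iv_i$ and $\Delta=|M_b-M_c|$. We have $u^\top v_i\le M_i$ for $i\ne c$ and $u^\top v_c\le M_b$. Therefore $u^\top s\le T+\Delta$.

For $i\ne j$ we have $2v_i^\top v_j\le2\min(M_i,M_j)=M_i+M_j-|M_i-M_j|$. The triangle inequality, applied through each index other than $b$ and $c$, gives $\sum_{i<j}|M_i-M_j|\ge(k-1)\Delta$. Hence $\|s\|^2\le kr^2+(k-1)(T-\Delta)$. For $0\le\lambda\le(k-1)/2$ it follows that

$$
0\le\|s+\lambda u\|^2\le(k+\lambda^2)r^2+(k-1+2\lambda)T .
$$

If $k\ge3$, take $\lambda=1$. Then $T\ge-r^2$, and (5) gives $r^2\le k(k-1)\varepsilon$. If $k=2$, take $\lambda=1/2$. Then $T\ge-9r^2/8$, and (5) gives $r^2\le16\varepsilon/7$. Both conclusions contradict the first paragraph. So every $f(x)$ is strictly closer to $v_{h(x)}$ than to any other $v_b$. ∎

## B Six Points on a Circle

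This appendix is used only for the counterexample in Section 4.2.

*Proof of Lemma 4.* Measure arcs in units of $\pi/6$, so that an arc of length $g$ has squared chord $\varphi(g)=2-2\cos(\pi g/6)$. Let $g_1\le\dots\le g_6$ be the lengths of the arcs between consecutive points. They sum to $12$, so

$$
0\le g_1\le\dots\le g_5,\qquad g_1+g_2+g_3+g_4+2g_5\le12. \tag{6}
$$

Deleting the longest arc leaves a path through the six points. Compare the endpoints of the shortest arc with each other. Compare every other point with its neighbor on the path in the direction of that arc. The sum in the lemma is then at most

$$
F=2\varphi(g_1)+\varphi(g_2)+\varphi(g_3)+\varphi(g_4)+\varphi(g_5).
$$

The function $\varphi$ is convex on $[0,3]$ and concave on $[3,6]$. Its values at $0,\frac32,2,3,4$ are $0,\,2-\sqrt2,\,1,\,2,\,3$. With $\kappa=\varphi'(4)\in(0.9,0.91)$, we get three bounds:

- (a) $\varphi(g)\le0.4g$ on $[0,\frac32]$.
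- (b) $\varphi(g)\le\max(g/2,\,g-1)$ on $[0,3]$.
- (c) $\varphi(g)\le3+\kappa(g-4)$ on $[\frac32,6]$.

Bounds (a) and (b) follow from convexity. Bound (c) is the tangent bound on $[3,6]$, and on $[\frac32,3]$ it follows from convexity by checking the endpoints.

*Case 1: $g_5\le3$.* Replacing $\varphi$ by its bound (b) majorizes $F$ by a convex function, whose maximum over the simplex (6) occurs at a vertex. The vertices are the origin and, for $j=2,\dots,6$, the point whose last $j-1$ coordinates equal $12/j$ and whose other coordinates vanish. The values there are $0,\,5,\,6,\,6,\,5.6,\,6$.

In the remaining cases $g_5>3$, and so $g_1<\frac32$ by (6).

*Case 2: $g_3\ge2$.* Here $g_1+g_2<2$, so (b) gives $2\varphi(g_1)+\varphi(g_2)\le g_1+g_2$. By (b) and $\varphi'\le4/3$, we have $\varphi(g)\le g-1+(g_5-3)/3$ on $[2,g_5]$. Hence $F\le g_1+g_2+g_3+g_4+2g_5-6\le6$.

*Case 3: $g_4\le\frac32$.* By (a), the first four terms of $F$ sum to at most $\frac12(g_1+g_2+g_3+g_4)\le6-g_5$. By (c), $\varphi(g_5)\le g_5$. Hence $F\le6$.

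*Case 4: $g_3<2$ and $g_4>\frac32$.* By (a) and (b), the first three terms of $F$ sum to at most

$$
0.8g_1+0.5g_2+0.5g_3\le0.6(g_1+g_2+g_3)\le\tfrac{2\kappa}{3}(12-g_4-2g_5).
$$

Applying (c) to the last two terms gives $F\le6+\kappa(g_4-g_5)/3\le6$. ∎
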